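# Offline Multi-Objective Kernel Bandits: From Preference Coverage to Near-Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline contextual bandits with $m$ objectives and $K$ actions, whose mean rewards have bounded norm in a kernel feature space such as that of the neural tangent kernel (NTK). Cheng et al. (2026) state a Tchebycheff sub-optimality bound of $\tilde O(m\kappa\sqrt{\tilde d/n})$ for $n$ samples that cover the optimal policy of every preference with coefficient $\kappa$. Under the same coverage condition, we obtain
$$O\Big(\frac{\log m}{m}\sqrt{\frac{\kappa D\log(mK/\delta)}{n}}\Big)$$
with probability $1-\delta$, where $D$ bounds the effective dimension of the covered features. Our algorithm accepts adaptive logs and does not know the ideal point. If $\kappa D$ is unknown, the bound gains a logarithmic factor.

We then require coverage only on average over preferences. For fixed $m$, $K$, $D$ and coverage, the minimax rate becomes $n^{-1/(m+1)}$ up to logarithms. It returns to $n^{-1/2}$ if the ideal point is supplied or the single-objective optima are covered.

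The lower bounds concern large $n$, with $K$, $D$ and the coverage coefficients at least four. They apply to a family of kernels that includes the NTK in high input dimension. For constant confidence and $K$ polynomial in $m\kappa$, they match the displayed bound up to a constant.

## 1 Introduction

Logged decisions often have to be judged by several criteria, with the trade-off chosen only after the data have been collected. Cheng et al. (2026) formalized this task as the offline multi-objective bandit problem. They score a policy by its Tchebycheff loss, the largest weighted shortfall from the ideal point, averaged over contexts and preferences. Their Theorem 2 states that their algorithm OffMOB satisfies
$$\mathrm{SubOpt}(\hat\pi)=O\Big(m\kappa\sqrt{\tilde d\log(nK/\lambda_{\rm NN})/n}+\sqrt{\log(1/\delta)/n}\Big),\tag{1}$$
where $\tilde d$ is the effective dimension of the NTK matrix at regularization $\lambda_{\rm NN}$.

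This guarantee comes without a lower bound. Its coefficient $\kappa$ must account for every preference, so for deterministic policies it is at least the number of distinct optimal actions in a context. OffMOB also takes the ideal point as given, although that point depends on the unknown rewards.

We address two questions: (i) **Optimal Rates:** *How does the best achievable sub-optimality depend on the number of objectives and on coverage?* (ii) **Necessary Coverage:** *Since performance is averaged over preferences, is it enough for the log to cover preferences on average?*

For rewards of bounded norm in the feature space, our contributions are:

- We replace the factor $m\kappa$ in (1) by $\sqrt\kappa\,(\log m)/m$, at the price of a logarithmic confidence factor (Theorem 1 and Proposition 1). The algorithm estimates the ideal point, needs no propensities, and handles deterministic or randomized policies.
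- We split coverage into a preference-averaged coefficient and a coefficient for the $m$ single-objective optima, and bound the sub-optimality in terms of both (Theorem 2). Neither coefficient needs to grow with the Pareto front, and the second may be infinite.
- We prove lower bounds for kernels with enough equiangular inputs (Theorem 3). For large $n$ and $K$ polynomial in $m\kappa$, they match the tuned form of Theorem 1 up to constants at constant confidence. For large $n$, they match Theorem 2 up to logarithms. Averaged coverage alone therefore allows learning, but the exponent of $n$ falls from $1/2$ to $1/(m+1)$.

## 2 Problem Setting

This section fixes the data model, the performance measure and the reward class. Throughout, $m,K\ge2$ and $\delta\in(0,1)$.

### 2.1 Offline Multi-Objective Contextual Bandits

The log $\mathcal D_n=\{(x_t,a_t,r_t)\}_{t=1}^n$ is adapted to a filtration $(\mathcal F_t)$.

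- The context $x_t=(x_{t,a})_{a\in[K]}$ has law $\rho$ and is independent of $\mathcal F_{t-1}$.
- The action is drawn from $\mu_t(\cdot|x_t)$, where the unknown policy $\mu_t$ is $\mathcal F_{t-1}$-measurable.
- The rewards are $r_{t,i}=h_i(x_{t,a_t})+\xi_{t,i}$ for $i\in[m]$, where $\mathbb E[e^{y\xi_{t,i}}\mid\mathcal F_{t-1},x_t,a_t]\le e^{y^2R^2/2}$ for all real $y$.

The noise may be dependent across objectives. When the context $x$ is clear, we write $\langle p,f\rangle=\sum_a p(a)f(x_a)$.

A policy maps a context and a preference $\lambda\in\Delta^{m-1}$ to an element of $\mathcal P$. The set $\mathcal P$ consists either of the point masses on $[K]$ or of all distributions on $[K]$. Every result holds for both choices.

### 2.2 Performance Evaluation via Tchebycheff Scalarization

The ideal point is $z_i(x)=\max_a h_i(x_a)$, and the loss of $p\in\mathcal P$ is
$$l(p|x,\lambda)=\max_{i\in[m]}\lambda_i\big(z_i(x)-\langle p,h_i\rangle\big).$$
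Fix a measurable minimizer $\pi^*_\lambda(\cdot|x)\in\mathcal P$.

**Definition 1 (Sub-optimality).** For a policy $\pi$, let $\mathrm{Gap}(x,\lambda)=l(\pi(\cdot|x,\lambda)|x,\lambda)-l(\pi^*_\lambda|x,\lambda)$. With $x\sim\rho$ and an independent uniform $\lambda$, define
$$\mathrm{SubOpt}(\pi)=\mathbb E_{x,\lambda}\mathrm{Gap}(x,\lambda),\qquad \mathrm{SubOpt}_\infty(\pi)=\mathbb E_x\sup_\lambda\frac{\mathrm{Gap}(x,\lambda)}{\|\lambda\|_\infty}.$$

The first metric is that of Cheng et al. The second takes the worst preference in each context and removes the scale of the weights. By Lemma 1 in the appendix,
$$\mathrm{SubOpt}(\pi)\le\psi_m\,\mathrm{SubOpt}_\infty(\pi),\qquad \psi_m:=\frac1m\sum_{k=1}^m\frac1k\asymp\frac{\log m}{m}.\tag{2}$$

### 2.3 Reward Function Approximation

**Assumption 1 (Bounded Rewards in Feature Space).** There is a known map $\phi$ into a separable Hilbert space, with $\|\phi\|\le1$, such that $h_i(u)=\theta_i^\top\phi(u)$ and $\|\theta_i\|\le B$ for every $i$.

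With rescaled network gradients at initialization as features, this is Equation (6) of Cheng et al. together with an explicit norm bound. One may instead use the normalized infinite-width NTK (Jacot, Gabriel, and Hongler 2018). Given Assumption 1, we need no condition on the width or on the smallest eigenvalue of the NTK matrix.

The bound (1) displays neither $B$ nor $R$, but some restriction on $h$ is unavoidable. Without one, the best actions in unseen contexts can be independent of the log. We display both parameters in our theorems and treat them as constants in $O(\cdot)$.

## 3 Learning Algorithm

Algorithm 1 keeps the pessimistic Tchebycheff rule of OffMOB. It changes the reward estimator and the confidence width, and it adds an estimate of the ideal point. Let
$$\iota=\log(2mK/\delta),\qquad \gamma\ge\iota,\qquad \eta=1/\gamma,\qquad \beta(y)=R\sqrt{2\iota+3\log y}+B\sqrt\gamma .$$
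Note that $\iota>2$. We abbreviate $\phi_t=\phi(x_{t,a_t})$.

> **Algorithm 1: Tchebycheff Pessimism with an Estimated Ideal Point**
>
> **Require:** $\mathcal D_n$, regularization $\gamma$, resolution $\nu>0$, query $(x,\lambda)$.
>
> 1. For each $u\in\{x_a:a\in[K]\}$, set $v_0=0$ and compute, for $t=1,\dots,n$,
> $$w_t=v_{t-1}+\phi(u)/n,\qquad \alpha_t=\eta\,\phi_t^\top w_t,\qquad v_t=w_t-\alpha_t\phi_t .$$
> 2. Set $\hat h_i(u)=\sum_t\alpha_tr_{t,i}$ and $\Phi(u)=\eta\|v_n\|^2+\sum_t\alpha_t^2$.
> 3. Set $b(u)=\sqrt{\nu^2+\Phi(u)}\;\beta\big(1+\Phi(u)/\nu^2\big)$ and $f_i(u)=\hat h_i(u)-b(u)$.
> 4. Set $\hat z_i(x)=\max_a f_i(x_a)$.
>
> **Output:** $\hat\pi(\cdot|x,\lambda)\in\arg\min_{p\in\mathcal P}\max_i\lambda_i\big(\hat z_i(x)-\langle p,f_i\rangle\big)$.

### 3.1 Reward Estimation with Predictable Weights

The Tchebycheff loss takes a maximum over objectives inside each context. Mean squared error bounds for the separate objectives control this maximum only up to a factor $\sqrt m$, so we need pointwise sub-Gaussian errors.

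We obtain them because $\alpha_t$ is determined before $r_t$ is observed. This idea is due to Deshpande et al. (2018), who also interpret it as stochastic gradient descent run backward through the log. Our weights are an iterate-averaged variant, in the sense of Polyak and Juditsky (1992).

### 3.2 Pessimistic Policy Construction

The quantity $\Phi(u)$ controls both the bias and the variance at $u$. Since $w_t=(t/n)\phi(u)-\sum_{j<t}\alpha_j\phi_j$, the weights and $\Phi(u)$ take $O(n^2)$ kernel operations, shared by all objectives and preferences. The output step is an enumeration for deterministic policies and a linear program for randomized ones.

## 4 Generalization Analysis

We first define the complexity measure and the coverage conditions, and then state the upper bounds. Their proofs are in Appendices A and B.

**Definition 2 (Floor and Effective Dimension).** A deterministic function $q\ge0$ is a *floor* if, almost surely, $\mu_t(a|x)\ge q(a|x)$ for all $t$, all $a$ and $\rho$-almost every $x$. Its effective dimension is
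$$d_q=\mathrm{tr}\Big(\Sigma_q\big(\Sigma_q+\tfrac\gamma nI\big)^{-1}\Big),\qquad \Sigma_q=\mathbb E_x\sum_aq(a|x)\phi(x_a)\phi(x_a)^\top .$$

In this language, the coverage condition of Cheng et al. reads as follows.

**Assumption 2 (MO-eSPC).** For some $\kappa\ge1$, the function $q=\kappa^{-1}\sup_\lambda\pi^*_\lambda$ is a floor.

Our weaker condition involves only the average policy $\bar\pi=\mathbb E_\lambda\pi^*_\lambda$ and the vertices $e_1,\dots,e_m$ of the simplex.

**Assumption 3 (Averaged Coverage).** For some $1\le\bar\kappa\le\kappa_0\le\infty$ with $\bar\kappa$ finite, the function $q=\max\{\bar\pi/\bar\kappa,\ \max_i\pi^*_{e_i}/\kappa_0\}$ is a floor.

Assumption 2 implies Assumption 3 with $\bar\kappa=\kappa_0=\kappa$. The two can be far apart. If all $K$ actions occur as deterministic optima, every logging policy has $\kappa\ge K$. The logging policy $\frac12\bar\pi+\frac1{2m}\sum_i\pi^*_{e_i}$, however, always satisfies Assumption 3 with $\bar\kappa=2$ and $\kappa_0=2m$.

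Below, $D\ge\max\{1,d_q\}$ for the floor in the relevant assumption, and
$$\varepsilon(k)=\beta(1+n)\sqrt{kD/n}.$$

**Theorem 1 (Sub-optimality under MO-eSPC).** *Let Assumptions 1 and 2 hold. Each of the following holds with probability at least $1-\delta$.*

*(a) If $\nu=\sqrt{\kappa D/n}$, then $\mathrm{SubOpt}_\infty(\hat\pi)\le130\,\beta(1)\sqrt{\kappa D/n}$. In particular, for $\gamma=\iota$,*
$$\mathrm{SubOpt}(\hat\pi)\le130\,(\sqrt2R+B)\,\psi_m\sqrt{\frac{\kappa D\log(2mK/\delta)}{n}}.$$

*(b) If $\nu=n^{-1/2}$, which requires no knowledge of $\kappa$ or $D$, then $\mathrm{SubOpt}_\infty(\hat\pi)\le31\,\varepsilon(\kappa)$ and $\mathrm{SubOpt}(\hat\pi)\le31\,\psi_m\,\varepsilon(\kappa)$.*

The next result relates $d_q$ to the complexity measure in (1).

**Proposition 1.** *Let $\mathbf H$ be the Gram matrix of the $nK$ features $\phi(x_{t,a})$, and let $\Gamma=\log\det(I+\mathbf H/\gamma)$. For any floor $q$, with probability at least $1-\delta$, we have $d_q\le4\Gamma+4\log(1/\delta)$.*

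For the normalized NTK and $\gamma=\max\{\iota,\lambda_{\rm NN}\}$, the definition of $\tilde d$ gives $\Gamma\le\tilde d\log(1+nK/\lambda_{\rm NN})$. For constant $\lambda_{\rm NN}$, Theorem 1(b) therefore yields, with probability at least $1-2\delta$,
$$\mathrm{SubOpt}(\hat\pi)=O\left(\frac{\log m}{m}\sqrt{\frac{\kappa\,\big(\tilde d\log(1+nK/\lambda_{\rm NN})+\log(e/\delta)\big)\log(nmK/\delta)}{n}}\right).$$
Up to logarithmic factors, this is smaller than the leading term of (1) by $m^2\sqrt\kappa$. One factor $m$ reflects the scale of a uniform preference. The other comes from controlling all objectives at logarithmic cost.

Under averaged coverage, the rate depends on how many preferences lie near a vertex. The corner $C_i(\tau)=\{\lambda:\lambda_j\le\tau\lambda_i\text{ for all }j\ne i\}$ has probability
$$V_m(\tau)=\prod_{k=1}^{m-1}\frac{k\tau}{1+k\tau}.$$

**Definition 3 (Corner Modulus).** For $y>0$, let $\omega_m(y)$ be the unique $\tau>0$ with $\tau\sqrt{V_m(\tau)}=y$.

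Since $V_m$ is increasing and at most one, $\omega_m(y)\ge y$, and $\omega_m(Ay)\le A\,\omega_m(y)$ for $A\ge1$. As $y\to0$,
$$\omega_m(y)\sim\big(y^2/(m-1)!\big)^{1/(m+1)}.$$

**Theorem 2 (Sub-optimality under Averaged Coverage).** *Let Assumptions 1 and 3 hold, and take $\nu=n^{-1/2}$. With probability at least $1-\delta$,*
$$\mathrm{SubOpt}(\hat\pi)\le40\,\psi_m\min\Big\{\varepsilon(\kappa_0),\ B\,\omega_m\big(\varepsilon(\bar\kappa)/B\big)\Big\}.$$
*If the true ideal point replaces $\hat z$, then on the same event $\mathrm{SubOpt}(\hat\pi)\le15\,\psi_m\,\varepsilon(\bar\kappa)$, even when $\kappa_0=\infty$.*

The algorithm is the same as in Theorem 1(b), and it need not know which term of the minimum is smaller. The last statement concerns the setting of OffMOB, where the ideal point is given. There, averaged coverage can replace MO-eSPC entirely.

## 5 Minimax Lower Bounds

We now show that both regimes are inherent to the problem. The proofs are in Appendix C.

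Call $N$ inputs *equiangular* if their Gram matrix is $(1-c_0)I+c_0\mathbf 1\mathbf 1^\top$ for some $c_0\in(0,1)$. Mutually orthogonal unit inputs are equiangular for the normalized ReLU NTK, with $c_0$ depending only on the depth. Indeed, this kernel is a function of the inner product, and its value at zero lies strictly between zero and one.

**Theorem 3 (Lower Bounds).** *Let $K,D\ge4$ be integers, and suppose that $\phi$ has $KD$ equiangular inputs. There is $c>0$, depending only on $c_0$, such that the following hold for all $n$, all $m\ge2$ and every learner.*

*(a) For $\kappa\ge4$, some instance satisfies Assumptions 1 and 2 with $d_q\le D$ and, with probability at least $c$,*
$$\mathrm{SubOpt}(\hat\pi)\ge c\,\psi_m\min\Big\{\frac B{\sqrt D},\ R\sqrt{\frac{\kappa D\log(m\min\{K,\kappa\})}{n}}\Big\}.$$
*This holds even if the learner is given the ideal point.*

*(b) For $4\le\bar\kappa\le\kappa_0\le\infty$ with $\bar\kappa$ finite, some instance satisfies Assumptions 1 and 3 with $d_q\le D$ and, with probability at least $c$,*
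$$\mathrm{SubOpt}(\hat\pi)\ge\frac cm\min\Big\{\frac B{\sqrt D},\ R\sqrt{\frac{\kappa_0D}n},\ B\,\omega_m\Big(\frac RB\sqrt{\frac{\bar\kappa D}n}\Big)\Big\}.$$

*In both parts the noise is Gaussian, and the logging policy is stationary and known to the learner.*

To compare the bounds, fix $B$, $R$ and $\delta<c$, and take $\gamma=\iota$. If $K\le(m\kappa)^{O(1)}$ and $n\ge\kappa D^2\log(mK)$, part (a) matches Theorem 1(a) up to a constant. For constant $K$, the minimax rate is thus
$$\Theta\Big(\frac{(\log m)^{3/2}}{m}\sqrt{\frac{\kappa D}{n}}\Big).$$

Part (b) matches Theorem 2 up to a factor $O(\log m\,\sqrt{\log(nmK)})$ once $B/\sqrt D$ is no longer the smallest term. For $\kappa_0=\infty$ and all other parameters fixed, the minimax rate is $\tilde\Theta(n^{-1/(m+1)})$.

The reason is that an action improving one objective by $g$ may be optimal for only a fraction of order $g^{m-1}$ of the preferences. Such an action is rarely logged. It nevertheless moves the ideal point, which changes the best decision for a constant fraction of preferences.

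The hard instances have finitely many contexts. They therefore do not satisfy the nonsingularity condition on $\mathbf H$ imposed by Cheng et al., which our upper bounds do not use.

## 6 Related Work

**Offline Bandits and Policy Learning.** Pointwise pessimism was analyzed by Jin, Yang, and Wang (2021) and by Rashidinejad et al. (2021). For scalar rewards, square-root dependence on coverage is known in tabular and linear models (Rashidinejad et al. 2021; Li, Ma, and Srebro 2022). It is also known for adaptive logs with known propensities (Jin et al. 2022). For wide networks, Nguyen-Tang et al. (2022) state an $\tilde O(\kappa\sqrt{\tilde d/n})$ bound, which (1) extends to several objectives. These scalar results involve neither a maximum over objectives nor an ideal point.

**Multi-Objective Policy Learning.** The closest work is Cheng et al. (2026), from which we take the model, the metric, MO-eSPC and the pessimistic decision rule. Wu et al. (2021) apply pessimism to constrained multi-objective reinforcement learning. Alizadeh et al. (2024) maximize hypervolume using inverse propensity scores. Qiu et al. (2024) study Tchebycheff scalarization with online exploration. Wang (2026) obtains near-minimax logarithmic dependence on $m$ for linear scalarization with a generative model. We know of no earlier lower bound for the metric of Cheng et al., nor of an analysis of it under averaged coverage.

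**Inference from Adaptive Data.** Besides the predictable weights of Deshpande et al. (2018), our confidence bound uses the method of mixtures (de la Peña, Klass, and Lai 2004; Abbasi-Yadkori, Pál, and Szepesvári 2011). The lower bounds use standard testing inequalities (Tsybakov 2009) and the second-moment argument of sparse signal detection (Baraud 2002).

## 7 Conclusion and Discussion

For rewards of bounded kernel norm, we sharpened the sub-optimality bound for offline multi-objective bandits and weakened its coverage requirement. Our lower bounds show that a log should cover the single-objective optima, even if users almost never request them.

Several questions remain open. We analyze a kernel or linearized network, and we do not analyze the nonlinear training of OffMOB. We have not shown that the factor $\sqrt{\log K}$ is needed when $K$ is superpolynomial in $m\kappa$, or that the dependence on $\delta$ is optimal. A logarithmic gap also remains under averaged coverage.

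## References

Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. In *NeurIPS*.

Alizadeh, S.; Bhargava, A.; Gopalswamy, K.; Jain, L.; Kveton, B.; and Liu, G. 2024. Pessimistic off-policy multi-objective optimization. In *AISTATS*.

Baraud, Y. 2002. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8(5).

Boucheron, S.; Lugosi, G.; and Massart, P. 2000. A sharp concentration inequality with applications. *Random Structures & Algorithms*, 16(3).

Cheng, J.; Lai, S.; Yao, S.; and Xue, B. 2026. Offline multi-objective bandits: From logged data to Pareto-optimal policies. In *AAAI*.

de la Peña, V. H.; Klass, M. J.; and Lai, T. L. 2004. Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 32(3).

Deshpande, Y.; Mackey, L.; Syrgkanis, V.; and Taddy, M. 2018. Accurate inference for adaptive linear models. In *ICML*.

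Jacot, A.; Gabriel, F.; and Hongler, C. 2018. Neural tangent kernel: Convergence and generalization in neural networks. In *NeurIPS*.

Jin, Y.; Ren, Z.; Yang, Z.; and Wang, Z. 2022. Policy learning "without" overlap: Pessimism and generalized empirical Bernstein's inequality. *arXiv:2212.09900*.

Jin, Y.; Yang, Z.; and Wang, Z. 2021. Is pessimism provably efficient for offline RL? In *ICML*.

Li, G.; Ma, C.; and Srebro, N. 2022. Pessimism for offline linear contextual bandits using $\ell_p$ confidence sets. In *NeurIPS*.

Nguyen-Tang, T.; Gupta, S.; Nguyen, A. T.; and Venkatesh, S. 2022. Offline neural contextual bandits: Pessimism, optimization and generalization. In *ICLR*.

Polyak, B. T.; and Juditsky, A. B. 1992. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30(4).

Qiu, S.; Zhang, D.; Yang, R.; Lyu, B.; and Zhang, T. 2024. Traversing Pareto optimal policies: Provably efficient multi-objective reinforcement learning. *arXiv:2407.17466*.

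Rashidinejad, P.; Zhu, B.; Ma, C.; Jiao, J.; and Russell, S. 2021. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. In *NeurIPS*.

Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer.

Wang, Y. 2026. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. *arXiv:2611.05562*.

Wu, R.; Zhang, Y.; Yang, Z.; and Wang, Z. 2021. Offline constrained multi-objective reinforcement learning via pessimistic dual value iteration. In *NeurIPS*.

## A Auxiliary Lemmas

We represent a uniform preference as $\lambda_i=E_i/E_+$, where the $E_i$ are independent standard exponentials and $E_+=\sum_iE_i$. The sum $E_+$ is independent of $\lambda$.

**Lemma 1 (Uniform Preferences).** *We have $\mathbb E\|\lambda\|_\infty=\psi_m$, $\mathbb E\|\lambda\|_\infty^2\le2\psi_m^2$ and $\mathbb P(\lambda\in C_i(\tau))=V_m(\tau)$.*

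*Proof.* The maximum of $j$ independent standard exponentials has the law of $\sum_{k\le j}E_k/k$. Thus $E_+\|\lambda\|_\infty$ has mean $m\psi_m$ and variance $\sum_{k\le m}k^{-2}\le(m\psi_m)^2$. The first two claims follow from $\mathbb EE_+=m$ and $\mathbb EE_+^2\ge m^2$. Finally,
$$\mathbb P(\lambda\in C_i(\tau))=\mathbb E\exp\big(-\max_{j\ne i}E_j/\tau\big)=\prod_{k=1}^{m-1}\Big(1+\frac1{k\tau}\Big)^{-1}.\qquad\square$$

**Lemma 2 (Confidence Bound).** *There is a data-dependent function $\zeta\ge0$ such that*
$$|\hat h_i(x_a)-h_i(x_a)|\le b(x_a)+\zeta(x)\quad\text{for all }x,a,i,$$
*and, with probability at least $1-\delta/2$, $\mathbb E_x\zeta(x)^2\le2R^2\nu^2$.*

*Proof.* Fix $u$ and $i$. Since $v_n=\phi(u)-\sum_t\alpha_t\phi_t$,
$$\hat h_i(u)-h_i(u)=M-\theta_i^\top v_n,\qquad M=\sum_t\alpha_t\xi_{t,i},\qquad|\theta_i^\top v_n|\le B\sqrt{\gamma\Phi(u)}.$$
The weight $\alpha_t$ is determined by $(\mathcal F_{t-1},x_t,a_t)$, and $\Phi(u)\ge\sum_t\alpha_t^2$. Hence $\mathbb E\exp(yM-y^2R^2\Phi(u)/2)\le1$ for every $y$.

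Put $Y=1+\Phi(u)/\nu^2$. Integrating over $y\sim\mathcal N(0,(R\nu)^{-2})$ gives $\mathbb EW_i(u)\le1$, where
$$W_i(u)=Y^{-1/2}\exp\big(M^2/(2R^2\nu^2Y)\big).$$
Using $\log y\le y$, we obtain
$$M^2=2R^2\nu^2Y\Big(\iota+\tfrac32\log Y+\log\frac{e^{-\iota}W_i(u)}{Y}\Big)\le R^2\nu^2Y(2\iota+3\log Y)+2R^2\nu^2e^{-\iota}W_i(u).$$
The first claim therefore holds with $\zeta(x)^2=2R^2\nu^2e^{-\iota}\sum_{a,i}W_i(x_a)$. The expectation of $\mathbb E_x\zeta^2$ over the log is at most $R^2\nu^2\delta$, so Markov's inequality gives the second. $\square$

**Lemma 3 (Size of the Widths).** *We always have $\Phi\le1$. If $q$ is a floor and $D\ge\max\{1,d_q\}$, then with probability at least $1-\delta/2$,*
$$\mathbb E_x\langle q,\Phi\rangle\le20D/n.$$

*Proof.* Expanding squares and using $\|\phi_t\|\le1\le\gamma$ gives
$$\|v_t\|^2\le\|w_t\|^2-\gamma\alpha_t^2,\qquad\|w_t\|^2\le\|v_{t-1}\|^2+\tfrac2nw_t^\top\phi(u).$$
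Summing these inequalities yields
$$\eta\|w_t\|^2+\sum_{j<t}\alpha_j^2\le\frac{2\eta}n\sum_{j\le t}w_j^\top\phi(u).\tag{3}$$
For $t=n$, the left side is at least $\Phi(u)$. Also $\|w_t\|\le t/n$ by induction, so $\Phi(u)\le2\eta\le1$.

For a function $F$ of the query input $u$, write $\int F=\mathbb E_x\langle q,F\rangle$. Define
$$X_t=\int\alpha_t^2,\qquad\bar X_t=\mathbb E[X_t|\mathcal F_{t-1}],\qquad P_t=\eta\int\|w_t\|^2+\sum_{j<t}X_j.$$
Both $w_t$ and $P_t$ are $\mathcal F_{t-1}$-measurable, and
$$\max\{X_t,\bar X_t\}\le\eta^2\int\|w_t\|^2\le\eta P_t.\tag{4}$$

Let $A=\Sigma_q+(\gamma/n)I$. Since $q$ is a floor, $\mathbb E[\phi_t\phi_t^\top|\mathcal F_{t-1}]\succeq\Sigma_q$. Therefore $\eta^2\int\|w_t\|_A^2\le\bar X_t+P_t/n$. Moreover, $\int\|\phi\|_{A^{-1}}^2=d_q$. Integrating (3) and applying Cauchy–Schwarz gives
$$P_t^2\le\frac{4D}n\sum_{j\le t}\big(\bar X_j+P_j/n\big).\tag{5}$$

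Put $Q=20D/n$. Let $T$ be the first $t\le n$ with $P_t>Q$, and let $T=n+1$ if there is none. The event $\{j<T\}$ lies in $\mathcal F_{j-1}$, and on it $X_j/(\eta Q)\in[0,1]$ by (4).

Any variable $Z\in[0,1]$ satisfies $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. Applying this conditionally at each step gives
$$\mathbb E\exp\Big(\sum_{j<T}\frac{\bar X_j/2-X_j}{\eta Q}\Big)\le1.$$
Since $\eta\iota\le1$, with probability at least $1-e^{-\iota}\ge1-\delta/2$ we have
$$\sum_{j<T}\bar X_j\le2\sum_{j<T}X_j+2Q.$$

Suppose that this event holds and $T\le n$. By (4), $\sum_{j\le T}\bar X_j\le2P_T+2Q\le4P_T$. Also $\sum_{j\le T}P_j/n\le P_T$. Then (5) gives $P_T^2\le QP_T$, which contradicts $P_T>Q$. Hence $T=n+1$ and $\int\Phi\le P_n\le Q$. $\square$

**Lemma 4 (Decision Error and Ideal-Point Error).** *Let $G(x)=\max_i|\hat z_i(x)-z_i(x)|$. For all $x$, $\lambda$ and $\tau>0$,*
$$\mathrm{Gap}(x,\lambda)\le2\|\lambda\|_\infty\big(\langle\pi^*_\lambda,b\rangle+G+\zeta\big),\tag{6}$$
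$$G\le\zeta+2\max_i\langle\pi^*_{e_i},b\rangle,\tag{7}$$
$$G\le\zeta+2B\tau+2\sqrt{\langle\bar\pi,b^2\rangle/V_m(\tau)}.\tag{8}$$
*If the true ideal point is used, (6) holds with $G=0$.*

*Proof.* Lemma 2 gives $h_i-2b-\zeta\le f_i\le h_i+\zeta$. Let $\hat l$ be the objective minimized by Algorithm 1. For every $p$,
$$l(p)-\hat l(p)\le\|\lambda\|_\infty(G+\zeta),\qquad\hat l(p)-l(p)\le\|\lambda\|_\infty\big(G+\zeta+2\langle p,b\rangle\big).$$
Apply the first inequality to $\hat\pi$ and the second to $\pi_\lambda^*$. Together with $\hat l(\hat\pi)\le\hat l(\pi^*_\lambda)$, they give (6).

Next, $\hat z_i\le z_i+\zeta$. For any distribution $p$ we have $\hat z_i\ge\langle p,f_i\rangle$, so
$$z_i-\hat z_i\le z_i-\langle p,h_i\rangle+2\langle p,b\rangle+\zeta.\tag{9}$$
Since $\langle\pi^*_{e_i},h_i\rangle=z_i$, taking $p=\pi^*_{e_i}$ proves (7).

Now let $\lambda\in C_i(\tau)$, so that $\lambda_i>0$. Because $|h_j|\le B$, an action maximizing $h_i$ has loss at most $2B\tau\lambda_i$. Optimality of $\pi_\lambda^*$ then forces $z_i-\langle\pi^*_\lambda,h_i\rangle\le2B\tau$. Take $p=\pi^*_\lambda$ in (9) and average over $C_i(\tau)$. Jensen's inequality gives
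$$\mathbb E_\lambda\big[\langle\pi^*_\lambda,b\rangle\mid C_i(\tau)\big]^2\le\mathbb E_\lambda\big[\langle\pi^*_\lambda,b^2\rangle\mid C_i(\tau)\big]\le\langle\bar\pi,b^2\rangle/V_m(\tau).$$
The resulting bound does not depend on $i$, which proves (8). $\square$

## B Proofs of the Upper Bounds

In B.1 and B.2 we work on the events of Lemmas 2 and 3, which hold together with probability at least $1-\delta$. Since $\beta(1)\ge2R$, on these events $\mathbb E_x\zeta\le\frac34\beta(1)\nu$.

### B.1 Proof of Theorem 1

Let $U(x)=\sup_\lambda\langle\pi^*_\lambda,b\rangle$. By (6) and (7),
$$\mathrm{SubOpt}_\infty(\hat\pi)\le6\,\mathbb E_xU+4\,\mathbb E_x\zeta\le6\,\mathbb E_xU+3\beta(1)\nu.$$
Assumption 2 gives $\pi^*_\lambda\le\kappa q$ for all $\lambda$ simultaneously.

(a) For $y\ge1$ we have $2\iota+3\log y\le2\iota y$, so $\beta(y)\le\sqrt y\,\beta(1)$. Hence $b\le\beta(1)(\nu+\Phi/\nu)$, and
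$$\mathbb E_xU\le\beta(1)\Big(\nu+\frac{20\kappa D}{n\nu}\Big)=21\beta(1)\nu.$$
The total is at most $129\beta(1)\nu$.

(b) Since $\Phi\le1$ and $\nu^2=1/n$,
$$b^2\le\beta(1+n)^2(1/n+\Phi).\tag{10}$$
Thus $\mathbb E_xU^2\le21\varepsilon(\kappa)^2$, and the total is at most $(6\sqrt{21}+3)\varepsilon(\kappa)\le31\varepsilon(\kappa)$.

The bounds on $\mathrm{SubOpt}$ follow from (2). $\square$

### B.2 Proof of Theorem 2

Write $\bar\varepsilon=\varepsilon(\bar\kappa)$, and note that $\mathbb E_x\zeta\le\bar\varepsilon$. By (10), Assumption 3 and Lemma 3,
$$\mathbb E_x\langle\bar\pi,b^2\rangle\le21\bar\varepsilon^2,\qquad\mathbb E_x\max_i\langle\pi^*_{e_i},b^2\rangle\le21\varepsilon(\kappa_0)^2.$$
Cauchy–Schwarz and Lemma 1 give $\mathbb E_{x,\lambda}[\|\lambda\|_\infty\langle\pi^*_\lambda,b\rangle]\le\sqrt{42}\,\psi_m\bar\varepsilon$. Substituting into (6),
$$\mathrm{SubOpt}(\hat\pi)\le\psi_m(15\bar\varepsilon+2\,\mathbb E_xG).$$
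With $G=0$, this is the claim for a known ideal point.

Otherwise, (7) gives $\mathbb E_xG\le(1+2\sqrt{21})\varepsilon(\kappa_0)$. In (8), choose $\tau=\omega_m(\bar\varepsilon/B)$. Then $\bar\varepsilon/\sqrt{V_m(\tau)}=B\tau$ and $\bar\varepsilon\le B\tau$, so $\mathbb E_xG\le(3+2\sqrt{21})B\tau$.

The theorem follows because $\bar\varepsilon\le\min\{\varepsilon(\kappa_0),B\tau\}$ and $15+2(3+2\sqrt{21})<40$. $\square$

### B.3 Proof of Proposition 1

We use the following inequality of Boucheron, Lugosi, and Massart (2000). Let $Z\ge0$ be a function of independent variables, and let $Z_t$ be a function of all of them except the $t$-th. If $0\le Z-Z_t\le1$ and $\sum_t(Z-Z_t)\le Z$, then
$$\mathbb P(Z\le\mathbb EZ-y)\le\exp\big(-y^2/(2\,\mathbb EZ)\big)\quad\text{for all }y>0.$$

Using auxiliary randomness, let $\chi_t=\phi(x_{t,a})$ with probability $q(a|x_t)$, and let $\chi_t=0$ with the remaining probability. These vectors are i.i.d. with second moment $\Sigma_q$. Put $\Lambda_t=\gamma I+\sum_{j\le t}\chi_j\chi_j^\top$. Then
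$$Z:=\log\det(\Lambda_n/\gamma)=\sum_t\log\big(1+\chi_t^\top\Lambda_{t-1}^{-1}\chi_t\big)\le\Gamma.$$

Let $Z_t$ be the same log-determinant with $\chi_t$ omitted. Then $Z-Z_t=\log(1+\chi_t^\top(\Lambda_n-\chi_t\chi_t^\top)^{-1}\chi_t)$. This lies in $[0,1]$ and is at most the $t$-th summand above. The inequality therefore applies. With probability at least $1-\delta$, it gives $\mathbb EZ\le Z+\sqrt{2\,\mathbb EZ\log(1/\delta)}$, and hence $\mathbb EZ\le2Z+2\log(1/\delta)$.

Convexity of the operator inverse gives $\mathbb E\Lambda_{t-1}^{-1}\succeq(\gamma I+n\Sigma_q)^{-1}$. Together with $\log(1+y)\ge y/2$ on $[0,1]$, this yields $\mathbb EZ\ge d_q/2$. $\square$

## C Proof of Theorem 3

Each construction uses $S$ equally likely contexts built from the equiangular inputs. An input is *private* if it occurs in one context only, and *shared* if it occurs in all of them. We use three facts.

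- **Norms.** The Gram matrix $\mathbf G$ satisfies $\mathbf G\succeq(1-c_0)I$ and $\mathbf 1^\top\mathbf G^{-1}\mathbf 1\le1/c_0$. Hence a value vector $\mathbf y+y_0\mathbf 1$ is realized by a parameter of norm at most $\|\mathbf y\|_2/\sqrt{1-c_0}+|y_0|/\sqrt{c_0}$.
- **Dimension.** If the optimal policies use at most $D$ inputs, then $d_q\le\mathrm{rank}\,\Sigma_q\le D$ for every $\gamma$.
- **Averaging.** Suppose that $\mathrm{SubOpt}\ge A\,S^{-1}\sum_sJ_s$, where $J_s\in[0,1]$ and $\mathbb EJ_s\ge1/8$ under a prior on instances. The average of the $J_s$ is then at least $1/16$ with probability at least $1/16$. So some instance has $\mathrm{SubOpt}\ge A/16$ with probability at least $1/16$.

Put $\bar g=B\sqrt{c_0(1-c_0)}/9$ and $g_{\max}=\bar g/(4\sqrt D)$. All priors are independent across contexts.

### C.1 Part (a): Dependence on the Number of Objectives

**Construction.** Let $S=\lfloor D/2\rfloor$, $\bar N=n/(S\kappa)$ and $k=\lfloor m^{1/3}\rfloor$. Fix $k$ disjoint blocks of $k^2$ objectives, and set
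$$g^2=\min\big\{g_{\max}^2,\ R^2\log(1+k/16)/(16\bar N)\big\}.$$
Actions 1 and 2 have private inputs and are each logged with probability $1/\kappa$. The other actions use one shared input, whose mean reward is $-g$ in every objective.

In context $s$, draw $\sigma_s$ uniformly from $\{1,2\}$, and form $T_s$ by choosing one objective uniformly from each block. Action $\sigma_s$ has mean reward $-g$ on $T_s$ and zero elsewhere. Action $3-\sigma_s$ has mean reward zero. The noise coordinates are independent $\mathcal N(0,R^2)$.

The ideal point is always zero, Assumptions 1 and 2 hold, and $d_q\le2S\le D$. With $\mathrm{err}=1-\hat\pi(3-\sigma_s|s,\lambda)$,
$$\mathrm{Gap}(s,\lambda)\ge g\cdot\mathrm{err}\cdot\max_{i\in T_s}\lambda_i .$$

**Testing.** Let $N_a$ count the samples of action $a$ in context $s$. With probability at least $7/8$, $N_1+N_2\le16\bar N$. Condition on any sequence of logged contexts and actions with this property, on $\lambda$, and on the parameters of the other contexts.

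Let $\mathbb P_\sigma$ be the law of the rewards given $\sigma_s=\sigma$, averaged over $T_s$. Let $\mathbb P_0$ be their law when both actions have mean zero in context $s$. For independent copies $T,T'$ of $T_s$,
$$1+\chi^2(\mathbb P_\sigma\|\mathbb P_0)=\mathbb E\,e^{N_\sigma g^2|T\cap T'|/R^2}=\Big(1+\frac{e^{N_\sigma g^2/R^2}-1}{k^2}\Big)^k\le e^{1/16}.$$
Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, we get $\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le\sqrt{e^{1/16}-1}<1/3$. The conditional mean of $\mathrm{err}$ is at least $(1-\mathrm{TV})/2\ge1/3$. Thus $\mathbb E\,\mathrm{err}\ge1/4$.

**Preferences.** Let $y=\max\{1/16,\log(k/3)\}$. Then $\mathbb P(\max_{i\in T_s}E_i<y)=(1-e^{-y})^k\le1/16$, and $\mathbb P(E_+>16m)\le1/16$. So the event $\mathcal A=\{\max_{i\in T_s}\lambda_i\ge y/(16m)\}$ has probability at least $7/8$.

It follows that $J_s=\mathbb E_\lambda[\mathrm{err}\cdot1_{\mathcal A}]$ has mean at least $1/8$, and averaging applies with $A=gy/(16m)$. Both $y$ and $\log(1+k/16)$ are at least an absolute constant times $\log m$. This proves (a) with $\log m$ under the square root.

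### C.2 Part (a): Dependence on the Number of Actions

Let $K'=\min\{K-1,\lfloor\kappa\rfloor\}$. If $K'<4$, then $K=4$ and C.1 suffices. Otherwise let $S=D$, $\bar N=n/(S\kappa)$ and
$$g^2=\min\{g_{\max}^2,\ R^2\log K'/(2\bar N)\}.$$
The first $K'$ actions have private inputs and are each logged with probability $1/\kappa$. The others use one shared input. A uniformly chosen action $\sigma_s\in[K']$ has mean reward $g$ in every objective, and all other means are zero. In each round, all objectives share one $\mathcal N(0,R^2)$ noise variable.

The ideal point is always $g\mathbf 1$, Assumptions 1 and 2 hold, and $d_q\le S$. Moreover,
$$\mathrm{Gap}(s,\lambda)=g\|\lambda\|_\infty\big(1-\hat\pi(\sigma_s|s,\lambda)\big).$$

Condition on the parameters of the other contexts, and compare with the law in which context $s$ has zero means. This bounds the mutual information between $\sigma_s$ and the log by $\bar Ng^2/(2R^2)\le\frac14\log K'$. For each $\lambda$, Fano's inequality gives
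$$\mathbb E\big[1-\hat\pi(\sigma_s|s,\lambda)\big]\ge1-\frac14-\frac{\log2}{\log K'}\ge\frac14 .$$
Averaging applies with $A=g\psi_m$ and $J_s=\mathbb E_\lambda\mathrm{Gap}(s,\lambda)/A$. Taking the larger of the bounds from C.1 and C.2 proves (a). $\square$

### C.3 Part (b): The Unknown Ideal Point

**Construction.** Let $S=D-3\ge D/4$, and set
$$g=\min\Big\{g_{\max},\ R\sqrt{\frac{\kappa_0S}n},\ \frac{\bar g}4\,\omega_m\Big(\frac RB\sqrt{\frac{\bar\kappa D}n}\Big)\Big\},\qquad\tau=\frac{4g}{\bar g}.$$
Draw $\sigma_s$ uniformly from $\{0,1\}$. The mean rewards in context $s$ are as follows.

| Action | Input | Objective 1 | Objective 2 | Objectives $3,\dots,m$ |
|---|---|---|---|---|
| 1 | private | $\sigma_sg$ | $-3\bar g$ | $-3\bar g$ |
| 2 | shared | $0$ | $-\bar g$ | $-\bar g$ |
| 3 | shared | $-2g$ | $-g$ | $0$ |
| 4 | shared | $-3g$ | $0$ | $0$ |
| $5,\dots,K$ | one shared input | $-4g$ | $-3\bar g$ | $-3\bar g$ |

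The noise coordinates are independent $\mathcal N(0,R^2)$, and the ideal point is $(\sigma_sg,0,\dots,0)$. Action 1 is logged with probability
$$q_1=\max\{V_m(\tau)/\bar\kappa,\ 1/\kappa_0\}\le1/4.$$
Actions 2, 3 and 4 are each logged with probability $(1-q_1)/3\ge1/4$.

The value vector of objective 1 has Euclidean norm at most $g\sqrt{S+29}\le3g\sqrt D$. Every other objective equals the constant $-3\bar g$ plus a vector of norm at most $3\sqrt3\,\bar g$. By the choice of $\bar g$, Assumption 1 holds.

**Coverage.** A change that strictly raises every objective strictly lowers the loss for every $\lambda$. Optimal policies therefore avoid actions $5,\dots,K$, which gives $d_q\le S+3=D$.

An optimal policy also cannot mix action 1 with action 3 or 4. Moving equal small masses from these two actions to action 2 would strictly raise every objective.

Hence, if $\pi^*_\lambda(1|s)>0$, then $\pi_\lambda^*$ is supported on $\{1,2\}$ and has loss at least $\bar g\max_{j\ge2}\lambda_j$. Action 4 has loss at most $4g\lambda_1$, so $\lambda\in C_1(\tau)$. It follows that $\bar\pi(1|s)\le V_m(\tau)$. Since $\kappa_0\ge\bar\kappa\ge4$, Assumption 3 holds.

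**Testing.** The choice of $g$ gives $g^2/\kappa_0\le R^2S/n$ and
$$\frac{g^2V_m(\tau)}{\bar\kappa}=\frac{\bar g^2}{16}\cdot\frac{\tau^2V_m(\tau)}{\bar\kappa}\le\frac{\bar g^2}{16B^2}\cdot\frac{R^2D}n\le\frac{R^2S}n .$$
Two instances that differ only in $\sigma_s$ thus generate logs with Kullback–Leibler divergence $nq_1g^2/(2SR^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

**Separation.** Let $\mathcal I$ be the set of preferences with $r=\lambda_2/\lambda_1\in[10/3,11/3]$, and fix $\lambda\in\mathcal I$. For $p\in\mathcal P$, put $y=p(3)+4p(1)+4p(2)$. Since $\bar g\ge4g$, the first two objectives show that, when $\sigma_s=\sigma$,
$$\frac{l(p|s,\lambda)}{\lambda_1g}\ge\max\{3+\sigma-y,\ ry\}.$$
Equality holds if $p$ is supported on $\{3,4\}$. We now measure losses and gaps in units of $\lambda_1g$.

For randomized policies, let $y_\sigma=(3+\sigma)/(1+r)<1$. Putting mass $y_\sigma$ on action 3 and the rest on action 4 gives loss $ry_\sigma=3+\sigma-y_\sigma$. The gap of $p$ is therefore at least $|y-y_\sigma|$. The gaps for $\sigma=0$ and $\sigma=1$ sum to at least $1/(1+r)\ge3/14$.

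For deterministic policies, either $y=0$ or $y\ge1$. If $y=0$, comparison with action 3 gives a gap of at least $4-r\ge1/3$ for $\sigma=1$. If $y\ge1$, comparison with action 4 gives a gap of at least $r-3\ge1/3$ for $\sigma=0$.

In both classes, every decision has $\mathrm{Gap}(s,\lambda)\ge\lambda_1g/10$ for at least one value of $\sigma_s$. By the total variation bound, for each $\lambda\in\mathcal I$ the learner incurs such a gap with probability at least $1/4$.

**Conclusion.** Since $\mathbb E[E_1\,1\{E_2\ge rE_1\}]=(1+r)^{-2}$ and $E_+$ is independent of $\lambda$,
$$\mathbb E[\lambda_11_{\mathcal I}]=\frac1m\Big(\frac9{169}-\frac9{196}\Big)\ge\frac1{140m}.$$
Define
$$J_s=\frac{\mathbb E_\lambda\big[\lambda_11_{\mathcal I}\,1\{\mathrm{Gap}(s,\lambda)\ge\lambda_1g/10\}\big]}{\mathbb E[\lambda_11_{\mathcal I}]}\in[0,1].$$
Then $\mathbb EJ_s\ge1/4$, and averaging applies with $A=g/(1400m)$. Substituting the value of $g$ proves (b). $\square$
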